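# Causal Bandit Models without Weak Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for combinatorial causal bandits (CCB) on an unknown graph often assume a weight gap: every edge has weight at least $g$. We ask how much this assumption excludes. How closely can a model with gap $g$ reproduce the mean of every variable of an arbitrary model, under every intervention on at most $K$ variables? For binary linear models (BLMs) on $n$ variables, the known bound on the reward error is $O(n^3g)$. We show that the optimal worst-case error is $\widetilde\Theta(Kg)$ for BLMs and $\widetilde\Theta(\sqrt{Kg})$ for independent cascade models. The dependence on $n$ is polylogarithmic, and nothing is assumed about degrees, depth or noise. The BLM bound improves quadratically on random rounding and comes from a nonlinear discrepancy argument. It also determines the smallest gap that can be detected from one variable per round, and shows that nearly linearly many logged rewards suffice to learn a BLM's reward function without its skeleton.

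## 1 Introduction

In a causal bandit problem (Lattimore et al., 2016), an agent repeatedly fixes some variables of a causal model and collects the value of a reward variable. Feng and Chen (2023) showed that binary generalized linear models (BGLMs) admit polynomial regret even when there are exponentially many interventions. Two basic examples are the BLM, which is the linear threshold model on an acyclic graph, and the independent cascade (IC) model.

Feng, Xiong and Chen (2024) consider BGLMs whose graph is unknown. Their first algorithm estimates the effect of each variable on each other variable and thresholds the results. It needs a weight gap of order $T^{-1/5}$, where $T$ is the horizon. For BLMs without a gap, they delete the edges lighter than $g$ and move their average contribution into the constant term. They bound the resulting change in reward by $n^2(n+1)g$.

This raises a question about the models themselves: **how far is an arbitrary model from the nearest one that has a weight gap?** If the distance must grow polynomially with $n$, then a gap rules out much of the causal behaviour of large systems. Otherwise, weak edges contribute little that strong edges could not reproduce.

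Deletion cannot answer the question. Suppose that $n-1$ variables copy a common root, and each has weight $1/(n-1)$ in the reward. Deleting these edges changes the root's effect from one to zero. Independent random rounding to multiples of $g$ does better, but it fluctuates. On a chain of $n\gg1/g$ variables, each with constant term $1/n$ and parent weight $1-1/n$, it changes the reward by order $\sqrt g$.

We show that in a BLM the rounding errors can be made to cancel, for all causes and outcomes at once. This holds although the effects are polynomials of degree up to about $n$ in the weights. In IC models such cancellation is impossible. Our contributions are:

- **(a)** lower bounds of $\Omega(Kg)$ for BLMs and $\Omega(\sqrt{Kg})$ for IC models;
- **(b)** a rounding of any BLM that has gap $g$ and error $\widetilde O(Kg)$, simultaneously for all $K$;
- **(c)** a rounding of any IC model with error $\widetilde O(\sqrt{Kg})$;
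- **(d)** two consequences for learning with limited feedback.

## 2 Related Works

Our problem comes from causal bandits, and our tools come from discrepancy theory.

### 2.1 Causal Bandits

Lu et al. (2021) and Konobeev et al. (2025) search unknown graphs under lower bounds on causal effects, which play the role of the weight gap. Shahverdikondori et al. (2026) obtain worst-case regret bounds without such assumptions. The closest result to ours is the deletion bound in Section 6 of Feng, Xiong and Chen (2024). We know of no earlier study of the best approximation by a model with a gap.

### 2.2 Sparsification and Discrepancy

Mathioudakis et al. (2011) sparsify influence networks by maximizing the likelihood of recorded cascades. Sadeh et al. (2020) approximate influence by averaging simulations, at the square-root sampling rate. Sparsifiers of Eulerian graphs (Cohen et al., 2017), resistance sparsifiers (Chu et al., 2018) and discrepancy-based spectral sparsifiers (Jambulapati et al., 2023) bound the total number of edges, whereas we must bound every weight from below. Rotor walks (Holroyd and Propp, 2010) imitate $d$ random walks with error $O(1/d)$. Their constants depend on the chain, and they do not produce a new Markov chain.

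Our proof uses partial colouring (Beck, 1981), with random directions and a potential in the spirit of Bansal (2010) and Pesenti and Vladu (2023). For first derivatives, we combine the live-edge representation of Kempe et al. (2003) with the factorization and tensor product method of Matoušek et al. (2020). These discrepancy methods concern linear constraints. Our main new step is the control of second derivatives in Lemma 2(iii).

## 3 Model

**Causal models.** There are binary variables $X_1,\dots,X_n$ with $n\ge2$, a binary reward $Y$ without children, and a constant node $\mathbf 1$. The graph is acyclic. The edge from $v$ into $u$ has weight $\Theta_{uv}>0$, and $\Theta_{uv}=0$ if there is no such edge.

- In a **BLM**, the weights into each variable $u$ sum to at most one, and $P(u=1\mid\text{parents})=\sum_v\Theta_{uv}x_v$.
- In an **IC model**, each edge is independently *live* with probability $\Theta_{uv}$. A variable is one exactly when it has a live edge from a node of value one. This corresponds to the link $1-e^{-x}$ with coefficients $-\ln(1-\Theta_{uv})$.

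A model has **gap** $g$ if all positive weights, including those from $\mathbf 1$, are at least $g$. A model $M'$ on the same variables is **ancestor-consistent** with $M$ if each of its edges between variables goes from an ancestor to a descendant in $M$. Edges from $\mathbf 1$ may be added freely.

**Actions.** An action $a=do(S=s)$ fixes a set $S\subseteq\{X_1,\dots,X_n\}$, and its size is $|S|$. We write $\mu_u(a)$ and $\mu'_u(a)$ for the mean of $u$ under $a$ in $M$ and $M'$. The reward of $a$ is $\mu_Y(a)$. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\log n$.

**The walk of a BLM.** Add a constant node $\mathbf 0$ that receives the unused weight of each variable. There are now $m=n+3$ nodes, and we put $\Lambda=\lceil\log_2m\rceil+1\ge4$. The rows of $\Theta$ sum to one, except for the two zero rows of the constants.

Consider the walk that moves from $u$ to $v$ with probability $\Theta_{uv}$ and stops at a constant. It never repeats a node. By linearity, $\mu_u(a)$ is the expected value of the first fixed or constant node on the walk from $u$. Define
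$$\Gamma=(I-\Theta)^{-1}.$$
Then $\Gamma_{uv}$ is the probability that the walk from $u$ visits $v$. For $v=X_i$ it equals $\mu_u(do(X_i=1))-\mu_u(do(X_i=0))$, the effect estimated in the initialization phase of Feng, Xiong and Chen.

## 4 Lower Bounds on the Cost of a Weight Gap

We first show what accuracy can be hoped for. Both bounds hold even if only the reward must be preserved.

**Theorem 1 (BLM Lower Bound).** *Let $1\le K\le\min\{n,1/g\}$. There is a BLM $M$ such that every BLM with gap $g$ on the same variables, with any graph, has reward error at least $Kg/15$ on some action of size at most $K$.*

**Theorem 2 (IC Lower Bound).** *Let $2\le K\le1/g$. There is an IC model $M$ on $O(1/g)$ variables such that every ancestor-consistent IC model with gap $g$ has reward error at least $c\sqrt{Kg}$ on some action of size at most $K$.*

The first instance has $K$ parents whose weights lie below the gap. In the second, single interventions activate groups of the reward's parents, and the groups follow the rows of a Hadamard matrix. No sparse weight vector gives all these groups the correct total. A BLM cannot realize this pattern, because a linear variable cannot be fully activated by each of many parents. The proofs are in Appendix A.

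## 5 Creating a Weight Gap in BLMs

Fix an integer $d\ge1$ and let $g=1/d$. We will round every weight to a multiple of $g$ while keeping all entries of $\Gamma$ almost unchanged. The starting point is that $\Gamma$ always factors through short vectors.

**Lemma 1.** *For any acyclic Markov chain on $m$ nodes, some of which are terminal, the visit probabilities can be written as $\Gamma_{uv}=\langle L_u,R_v\rangle$ with $\|L_u\|^2\le\Lambda$ and $\|R_v\|^2\le2\Lambda$.*

The rounding proceeds in phases. Call an entry of $\Theta$ *fractional* if it is not a multiple of $g$. No row has exactly one fractional entry. In each row, split the fractional entries into pairs, leaving at most one over. Let $N$ be the total number of pairs.

Pair $p$ consists of two entries $(j_p,k_p)$ and $(j_p,k'_p)$. We may shift weight between them as long as each stays between its two neighbouring multiples of $g$. The possible values form a segment, which we write as
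$$\Theta_{j_pk_p}=b_{j_pk_p}+\ell_pz_p,\qquad \Theta_{j_pk'_p}=b_{j_pk'_p}+\ell_p(1-z_p),\qquad z_p\in[0,1].$$
Here $b\ge0$ and $0<\ell_p\le g$. At either endpoint, at least one of the two entries is no longer fractional. Let $z^0$ describe the current weights, and define
$$\chi(x)=\ln\max\{x(1-x),\,m^{-2}\},\qquad \lambda=\frac1{1000\,g\Lambda^{9/2}},$$
$$\Psi(z)=\frac1N\sum_p\chi(z_p)+\ln\sum_{u,v}\cosh\Big(\lambda\big(\Gamma_{uv}(z)-\Gamma_{uv}(z^0)\big)\Big).$$
The first term favours the endpoints. The second penalizes any change in the effects.

> **Algorithm 1: BLM-Round**
>
> **Input:** the weights $\Theta$ of a BLM and an integer $d$.
>
> While $\Theta$ has a fractional entry:
> 1. Form the pairs and the potential $\Psi$.
> 2. Choose a minimizer $z$ of $\Psi$ on $[0,1]^N$.
> 3. Move each $z_p$ with $z_p(1-z_p)\le m^{-2}$ to its nearest endpoint.
> 4. Replace $\Theta$ by $\Theta(z)$.

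We must show that a minimizer has many coordinates near an endpoint. Otherwise, the next lemma supplies a curve along which $\Psi$ has negative second derivative. Put $h_j=\sum_u\Gamma_{uj}\in[1,m]$. Dots denote derivatives at $t=0$.

**Lemma 2.** *Let $g\le1/512$, $z\in[0,1]^N$ and $\eta\ge1$. Let $F$ be a nonempty set of pairs that satisfy $z_p(1-z_p)>m^{-2}$ and $\eta\le h_{j_p}(z)<2\eta$. There is a random smooth curve $z(t)$ with $z(0)=z$, moving only the coordinates in $F$, such that for all $u,v$:*

*(i) $\mathbb E\,\dot\Gamma_{uv}^2\le g^2\Lambda^4$;*

*(ii) $\mathbb E\,\frac{d^2}{dt^2}\big|_{t=0}\sum_p\chi(z_p(t))\le-|F|/8$;*

*(iii) $\mathbb E\,|\ddot\Gamma_{uv}|\le48\,g\Lambda^{7/2}$.*

Part (i) follows from Lemma 1. It requires correlated changes in different rows, and these correlations cause a second-order bias that can accumulate along long paths. We offset the bias by bending the curve according to the change in $h$. What remains is bounded by two martingale variances, one for the walk and one for its time reversal. Neither grows with the length of the walk.

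**Lemma 3.** *If $g\le1/512$, each phase removes at least one sixth of the fractional entries and changes each $\Gamma_{uv}$ by at most $3001\,g\Lambda^{11/2}$.*

Summing over the phases gives our main result. The proofs are in Appendix B.

**Theorem 3 (Rounding a BLM).** *For every BLM $M$ and integer $d\ge1$, there is a BLM $M'$ on a subgraph of $M$, with all weights multiples of $1/d$, such that for every variable $u$ and every action $a=do(S=s)$,*
$$|\mu'_u(a)-\mu_u(a)|\le C\,\frac{(|S|+1)\log^7n}{d}.$$

**Remark.** The model $M'$ has gap $1/d$ and in-degree at most $d$. Each of its variables copies a uniformly random entry from a list of $d$ nodes. By Theorem 1, the error is optimal up to the logarithmic factor for every intervention size $1\le K\le\min\{n,d\}$.

## 6 Creating a Weight Gap in IC Models

Theorem 2 rules out the same rate for IC models, and here sampling is optimal up to a logarithm. We simulate the live edges $d$ times and build one IC model from the pooled counts. Its means are conditional expectations of averages of $d$ independent simulations, so they concentrate at least as well as those averages. This is the device that Hoeffding (1963) used for U-statistics.

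**Theorem 4 (Rounding an IC Model).** *For every IC model $M$ and integer $d\ge2$, there is an IC model $M'$ with gap $1/d$ on a subgraph of $M$ such that for every variable $u$ and every action $a=do(S=s)$,*
$$|\mu'_u(a)-\mu_u(a)|\le\sqrt{\frac{(|S|+2)\ln(4n)}{2d}}.$$

The proof is in Appendix C.

## 7 Consequences for Learning

In this section all actions have size at most $K\ge1$. Consider first an adaptive agent that chooses, in each round, an action and one variable to observe. An agent that sees only rewards is a special case.

**Corollary 5.** *Let $M$ be a BLM in which all non-intervened variables have means in $[\zeta,1-\zeta]$ under every action, where $\zeta>0$. For every horizon $T$ and $\delta\in(0,1)$, there is a BLM $M'$ with gap*
$$\frac{c\,\delta\sqrt\zeta}{K\sqrt T\,\log^7n}$$
*such that, for every such agent, the laws of its $T$-round history under $M$ and $M'$ are within $\delta$ in total variation. The regret of any action sequence differs by at most $2\delta\sqrt T$ between the two models.*

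Thus a high-probability regret bound for such an agent, valid for all BLMs with this gap, transfers to $M$. The scale $1/(K\sqrt T)$ is sharp up to logarithms for fixed $\zeta\le1/3$ and $\delta$. If $g$ is a large multiple of it, the instance of Theorem 1 can be distinguished from any given model with gap $g$ by repeating one action.

The second consequence concerns logged data. Without a skeleton there are order $n^2$ candidate edges, and parameter counting in the style of Narasimhan et al. (2015) asks for at least that many samples.

**Corollary 6.** *Let $(a_t,Y_t)$, $t\le T$, be independent action and reward pairs from a BLM with unknown graph, where $T\ge n$ and the actions follow an arbitrary fixed distribution. Least squares over all BLMs with weights in $d^{-1}\mathbb Z$, for a suitable $d=d(n,K,T)$, gives an estimate $\hat\mu$ with*
$$\mathbb E\big(\hat\mu(a)-\mu_Y(a)\big)^2=\widetilde O\big((nK/T)^{2/3}\big)$$
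*on a fresh action $a$ from that distribution.*

Both corollaries are proved in Appendix C.

## 8 Future Work

Our approximations preserve interventional means. They need not preserve the joint law of all variables, so they do not by themselves improve regret bounds under full observation. It would be useful to know whether joint moments of a few variables can be preserved at the same rate. Algorithm 1 uses global minimization, and we have not shown that it runs in polynomial time. The best power of the logarithm in Theorem 3 and the cost of a gap for other links, such as the logistic link, also remain open.

## Appendix A: Proofs for Section 4

### A.1 Proof of Theorem 1

Let the $X_i$ be independent fair bits, and let $P(Y=1\mid X)=\frac13+\frac g3\sum_{i\le K}X_i$. Suppose that $M'$ has gap $g$ and reward error at most $\varepsilon$ on actions of size at most $K$.

The *contrast* of a set $S$ is the reward of setting it to all ones minus the reward of setting it to all zeros. In $M$ it is at most $|S|g/3$. In $M'$, the contrast of a set of parents of $Y$ is at least their total weight, since weights are nonnegative.

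If $Y$ has at least $K$ non-constant parents in $M'$, then $Kg\le Kg/3+2\varepsilon$, which suffices. Otherwise, let $w$ be their total weight. There are at most $w/g$ of them, so $w\le w/3+2\varepsilon$, and hence $w\le3\varepsilon$. No contrast in $M'$ exceeds $w$. Taking $S=\{X_1,\dots,X_K\}$ gives $Kg/3\le w+2\varepsilon\le5\varepsilon$. ∎

### A.2 Proof of Theorem 2

**The instance.** Let $J=K-1$, and let $q$ be the least power of two with $Q:=Jq\ge4/g$. Then $Q\le8/g$. Take variables $Z_1,\dots,Z_Q$ in $J$ blocks of size $q$. Each has an edge to $Y$ of probability $1-e^{-1/Q}$.

Fix a $q\times q$ Hadamard matrix with an all-ones row. For each block, row and sign, add an input variable. It has probability-one edges to the $Z_k$ of that block at which the row has that sign. Add two more inputs $U,U'$ with probability-one edges to every $Z_k$. There are no edges from $\mathbf 1$.

We use only actions that set inputs to one. If these inputs cover $A\subseteq[Q]$, the reward is $1-e^{-|A|/Q}$. Call $A$ *admissible* if it is the set covered by one input from each block. The complement of an admissible set is admissible, and so is every union of blocks.

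Let $M'$ be ancestor-consistent with gap $g$ and error at most $\varepsilon/2$. Deleting its edges from $\mathbf 1$ changes these rewards by at most its null reward, which is at most $\varepsilon/2$. So assume that it has no such edges and has error at most $\varepsilon$. Since $Kg\le1$, we may also assume that $\varepsilon$ is below a small absolute constant.

In $M'$, let $w_k$ and $p_k$ be the probabilities of $Z_k\to Y$ and $U\to Z_k$. Put $w_0=1$, and let $p_0$ be the probability of $U\to Y$. Route $k$ from $U$ to $Y$ is then live with probability $\beta_k=w_kp_k$. Put $\rho_k=-\ln(1-\beta_k)$. The reward of $U$ gives
$$\sum_{k\ge0}\rho_k=1+O(\varepsilon).\tag{1}$$

**Admissible sets have the correct mass.** Let $A$ be admissible, and let $I$ be the $J$ inputs that cover its complement. If $Y=0$ when $I\cup\{U\}$ is activated, then $I$ does not reach $Y$ and no route in $A\cup\{0\}$ is live. These two events involve disjoint sets of edges. Hence
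$$e^{-1}-\varepsilon\le\big(e^{-1+|A|/Q}+\varepsilon\big)\exp\Big(-\rho_0-\sum_{k\in A}\rho_k\Big).$$
Thus $\rho_0+\sum_{k\in A}\rho_k\le|A|/Q+O(\varepsilon)$. Taking $A=\emptyset$ shows that $\rho_0=O(\varepsilon)$. Applying the bound to both $A$ and its complement, and using (1), gives
$$\Big|\sum_{k\in A}x_k\Big|=O(\varepsilon),\qquad x_k:=\rho_k-1/Q.\tag{2}$$

**Most mass is on heavy routes.** The probability that exactly one of $U,U'$ reaches $Y$ is twice the reward of $\{U,U'\}$ minus the rewards of $U$ and $U'$. It is therefore at most $4\varepsilon$.

Condition on the states of the edges $Z_k\to Y$. The two reaching events become independent, with probabilities $\pi$ and $\pi'$. Since $\pi(1-\pi')+\pi'(1-\pi)\ge\pi(1-\pi)$,
$$\begin{aligned}4\varepsilon&\ge\mathbb E(1-\pi)-\mathbb E(1-\pi)^2=\prod_k(1-\beta_k)-\prod_k\big(1-\beta_k-\beta_k(1-p_k)\big)\\&\ge(e^{-1}-\varepsilon)\Big(1-e^{-\sum_k\beta_k(1-p_k)}\Big).\end{aligned}$$
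So $\sum_k\beta_k(1-p_k)=O(\varepsilon)$.

Call $k\ge1$ *heavy* if $\rho_k\ge g/2$. If $k$ is not heavy and $\rho_k>0$, the gap forces $p_k<1/2$, and then $\rho_k\le4\beta_k(1-p_k)$. The routes that are not heavy therefore have total mass $O(\varepsilon)$.

**Conclusion.** Let $y_b$ be the sum of $\rho_k$ over the heavy routes of block $b$. Applying (2) to unions of blocks gives $\sum_b|y_b-1/J|=O(\varepsilon)\le1/4$. At least $J/2$ blocks thus have $y_b\ge1/(2J)$.

For heavy $k$ we have $x_k\ge\rho_k/2$, so $x_k^2\ge g\rho_k/8$. On each of these blocks, the restriction $x^{(b)}$ satisfies $\|x^{(b)}\|\ge\sqrt{g/(16J)}$. By Parseval's identity, every block has a signed Hadamard row whose inner product with $x^{(b)}$ is at least $\|x^{(b)}\|$. These rows define an admissible set $A$ with
$$\sum_{k\in A}x_k-\sum_{k\notin A}x_k\ge\frac{\sqrt{Jg}}8.$$
By (2), $\varepsilon\ge c\sqrt{Kg}$. ∎

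## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 1

Let every non-terminal node draw its successor independently. This produces a forest rooted at the terminals. By acyclicity, its path from $u$ has the law of the walk from $u$.

Number the nodes in depth-first order within $\{1,\dots,2^{\Lambda-1}\}$. The nodes whose paths contain $v$ form an interval, which is a disjoint union of at most $2\Lambda$ dyadic intervals. Let $R_v$ be the indicator vector of these dyadic intervals. Let $L_u$ indicate the $\Lambda$ dyadic intervals containing $u$. Their inner product is one if the path from $u$ visits $v$, and zero otherwise.

Concatenate these vectors over all forests, scaling each by the square root of the forest's probability. ∎

### B.2 Two Bounds on Derivatives

Write $\mathsf P$ and $\mathsf E$ for the law of the walk, and put $\partial_p=\partial/\partial z_p$ and $\sigma_p=z_p(1-z_p)$. Part (b) below is the usual level-one inequality (see Talagrand, 1996).

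**Lemma 4.** *Start the walk from any fixed distribution, and let $\rho_j$ be its probability of visiting $j$. For every function $W$ of the path and every path event $A$,*
$$\text{(a)}\ \sum_{p:\,\rho_{j_p}>0}\frac{\sigma_p(\partial_p\mathsf EW)^2}{\ell_p\rho_{j_p}}\le\mathsf EW^2,\qquad\text{(b)}\ \sum_p\big(\sigma_p\partial_p\mathsf P(A)\big)^2\le\mathsf P(A)^2\ln\frac1{\mathsf P(A)}.$$
*The right side of (b) is read as zero when $\mathsf P(A)=0$.*

*Proof.* Draw independent bits $Z_p$ with means $z_p$. At $j_p$, the walk selects pair $p$ with probability $\ell_p$, and then moves to $k_p$ or $k'_p$ according as $Z_p$ is one or zero. Its other moves do not depend on $z$. Let $I_p$ indicate that pair $p$ is selected. Then $I_p$ is independent of $Z_p$, and the path ignores $Z_p$ when $I_p=0$. Therefore
$$\sigma_p\partial_p\mathsf EW=\mathsf E[W(Z_p-z_p)]=\mathsf E[WI_p(Z_p-z_p)].$$
Listed in the order in which the walk can meet them, the variables $I_p(Z_p-z_p)$ are martingale differences. They are thus orthogonal, with squared norms $\ell_p\rho_{j_p}\sigma_p$. Bessel's inequality gives (a).

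For (b), take a unit vector $(c_p)$ and put $Z=\sum_pc_p(Z_p-z_p)$. Jensen's inequality and Hoeffding's lemma give $\mathsf P(A)e^{s\mathsf E[Z\mid A]}\le e^{s^2/8}$ for all $s>0$. Hence $\mathsf E[Z\mid A]\le\sqrt{\ln(1/\mathsf P(A))}$. Multiply by $\mathsf P(A)$ and maximize over $(c_p)$. ∎

### B.3 Proof of Lemma 2

**The curve.** We have
$$\partial_p\Gamma_{uv}=\ell_p\Gamma_{uj_p}\big(\Gamma_{k_pv}-\Gamma_{k'_pv}\big).\tag{3}$$
Apply Lemma 1 at $z$. For $p\in F$, put
$$V_p=\sigma_p\ell_p\,R_{j_p}\otimes(L_{k_p}-L_{k'_p}).$$
Then $\sigma_p\partial_p\Gamma_{uv}=\langle L_u\otimes R_v,V_p\rangle$ and $\|V_p\|^2\le s^2:=g^2\Lambda^2/2$.

Let $V$ have these vectors as columns. Draw a centred Gaussian vector $\xi\in\mathbb R^F$ with covariance $\Sigma=(I+V^\top V/s^2)^{-1}$. Then
$$\Sigma\preceq I,\qquad V\Sigma V^\top\preceq s^2I,\qquad\operatorname{tr}\Sigma\ge|F|/2.$$
The last bound holds by convexity of $1/(1+x)$, since the eigenvalues of $V^\top V/s^2$ have average at most one.

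Give coordinate $p\in F$ the velocity $\dot z_p=\sigma_p\xi_p$. This determines all first derivatives, including $\dot h$. Now define
$$z_p(t)=z_p+\sigma_p\xi_p\Big(t-t^2\,\frac{\dot h_{j_p}}{h_{j_p}}\Big),\qquad p\in F.$$
For small $|t|$, the curve stays in the cube and the support of $\Theta$ does not change.

Write $\|\cdot\|_\xi$ for the root mean square over $\xi$. Since $\Sigma\preceq I$, every smooth function $\phi(z)$ has $\|\dot\phi\|_\xi^2\le\sum_{p\in F}(\sigma_p\partial_p\phi)^2$. Lemma 4(b) therefore gives
$$\|\dot{\mathsf P}(A)\|_\xi\le\mathsf P(A)\sqrt{\ln(1/\mathsf P(A))}.\tag{4}$$
For the walk started at a uniformly random node, $\rho_j=h_j/m$. For this walk, Lemma 4(a) gives
$$\Big\|\frac d{dt}\,m\,\mathsf EW\Big\|_\xi^2\le2g\eta\cdot m\,\mathsf EW^2.\tag{5}$$

**Part (i).** We have $\mathbb E\dot\Gamma_{uv}^2\le s^2\|L_u\otimes R_v\|^2\le g^2\Lambda^4$.

**Part (ii).** For $p\in F$,
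$$\chi''(z_p)\sigma_p^2=-z_p^2-(1-z_p)^2\le-\tfrac12,\qquad|\chi'(z_p)|\sigma_p\le1.$$
So the second derivative of $\chi(z_p(t))$ is at most $-\xi_p^2/2+2|\xi_p\dot h_{j_p}|/h_{j_p}$. Apply (5) to the indicator of visiting $j_p$. Since $h_{j_p}\ge\eta$, this gives $\|\dot h_{j_p}\|_\xi\le\sqrt{2g}\,h_{j_p}$. The expected sum is thus at most $-|F|/4+2\sqrt{2g}\,|F|\le-|F|/8$.

**Part (iii).** Fix $u,v$, and put
$$D_p=\Gamma_{k_pv}-\Gamma_{k'_pv},\qquad\delta_j=(\dot\Theta\Gamma)_{jv}=\sum_{p\in F:\,j_p=j}\xi_p\sigma_p\ell_pD_p.$$
We have $\ddot\Gamma=2\dot\Gamma\dot\Theta\Gamma+\Gamma\ddot\Theta\Gamma$, and row $j$ of $\ddot\Theta$ is $-2\dot h_j/h_j$ times row $j$ of $\dot\Theta$. Hence
$$\tfrac12\ddot\Gamma_{uv}=\sum_j\Big(\dot\Gamma_{uj}-\Gamma_{uj}\frac{\dot h_j}{h_j}\Big)\delta_j.\tag{6}$$
We bound this sum in five steps.

*Step 1: split the walk into stages.* At $t=0$, define the nested sets
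$$B_l=\{j:\Gamma_{uj}/h_j\ge2^{-l}\}\quad(l\ge0),\qquad B_{-1}=\emptyset,$$
and keep them fixed as $t$ varies. The walk from $u$ is in *stage* $l$ when $l$ is the least index such that its path so far lies in $B_l$. For small $|t|$, every visit belongs to exactly one of finitely many stages.

Fix $l$ and write $B=B_l$. Let $q_j$ be the probability of visiting $j$ during stage $l$. For $j\in B$, let $\nu_j$ be the probability that $j$ is the first node visited outside $B_{l-1}$. Put $|\nu|=\sum_{j\in B}\nu_j$. Then $q$ vanishes outside $B$, and
$$q_j=\nu_j+\sum_iq_i\Theta_{ij}\qquad(j\in B).\tag{7}$$
The sum of $q_j$ over the stages is $\Gamma_{uj}$. Put $\beta_j=q_j/h_j$ and $y_j=h_j\dot\beta_j$. Stage $l$ then contributes $\sum_{j\in B}y_j\delta_j$ to (6). We also note that
$$\nu_j>0\quad\Longrightarrow\quad\beta_j\le\Gamma_{uj}/h_j\le2^{1-l}.\tag{8}$$

*Step 2: solve for $y$.* Regard the uniformly started walk as coming from an extra node $*$. Put $f_{*j}=1$, $f_{ij}=h_i\Theta_{ij}$ and $\beta_*=0$. This walk uses the step $(i,j)$ with probability $f_{ij}/m$, and $\sum_if_{ij}=h_j$. Define
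$$\bar\beta_j=\frac1{h_j}\sum_if_{ij}\beta_i.$$
Equation (7) becomes
$$h_j\beta_j=\nu_j+\sum_if_{ij}\beta_i=\nu_j+h_j\bar\beta_j.$$
Differentiate the first equality, and substitute $\dot h_j\beta_j=\sum_i\dot f_{ij}\bar\beta_j+\nu_j\dot h_j/h_j$. For $j\in B$ this gives
$$y_j-\sum_{i\in B}y_i\Theta_{ij}=x_j+x'_j,\qquad x_j=\sum_i\dot f_{ij}(\beta_i-\bar\beta_j),\qquad x'_j=\dot\nu_j-\nu_j\frac{\dot h_j}{h_j}.$$
Let $\Gamma^B=(I-\Theta_{BB})^{-1}$, and restrict all vectors to $B$. The contribution of the stage is $(x+x')^\top\Gamma^B\delta$.

*Step 3: bound the term in $x'$.* Let $H_{jb}$ be the probability that $b$ is the first node outside $B$ on the walk from $j$. Since $(\Gamma\delta)_j=\dot\Gamma_{jv}$, stopping the walk at that node gives
$$(\Gamma^B\delta)_j=\dot\Gamma_{jv}-\sum_{b\notin B}H_{jb}\dot\Gamma_{bv}.$$
By part (i), $\|(\Gamma^B\delta)_j\|_\xi\le2g\Lambda^2$.

Both $\nu_j$ and $h_j/m$ are probabilities of path events, and $h_j/m\ge1/m$. By (4) and Cauchy–Schwarz,
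$$\sum_j\|x'_j\|_\xi\le\sum_j\nu_j\sqrt{\ln(1/\nu_j)}+|\nu|\sqrt{\ln m}\le2\sqrt{|\nu|\Lambda}.$$
Here we used $\sum_j\nu_j\ln(1/\nu_j)\le\ln(m+1)\le\Lambda$. Thus
$$\mathbb E\,|x'^\top\Gamma^B\delta|\le4g\Lambda^{5/2}\sqrt{|\nu|}.\tag{9}$$

*Step 4: bound the term in $x$.* Read backwards, the uniformly started walk is a Markov chain that moves from $j$ to $i$ with probability $f_{ij}/h_j$. Freeze $\beta$ and $\bar\beta$ at $t=0$. For real numbers $(c_j)_{j\in B}$, put
$$W=\sum_{\text{steps }(i,j)\text{ with }j\in B}c_j(\beta_i-\bar\beta_j).$$
Its terms are martingale differences for the reversed chain. Therefore
$$m\,\mathsf EW^2=\sum_{j\in B}c_j^2\mathcal E_j,\qquad\mathcal E_j:=\sum_if_{ij}(\beta_i-\bar\beta_j)^2.$$
The derivative of $m\,\mathsf EW$ is $\sum_jc_jx_j$. By (5),
$$\mathbb E\Big(\sum_{j\in B}c_jx_j\Big)^2\le2g\eta\sum_{j\in B}c_j^2\mathcal E_j.\tag{10}$$
Now $\mathcal E_j=\sum_if_{ij}\beta_i^2-h_j\bar\beta_j^2$. Also $\sum_jf_{ij}\le h_i$ for $i\ne*$, and $\beta$ vanishes outside $B$. Using $\bar\beta_j\le\beta_j$ on $B$ and then (8), we obtain
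$$\sum_{j\in B}\mathcal E_j\le\sum_{j\in B}h_j(\beta_j^2-\bar\beta_j^2)=\sum_{j\in B}\nu_j(\beta_j+\bar\beta_j)\le2^{2-l}|\nu|.$$

Apply Lemma 1 to the chain in which all nodes outside $B$ are terminal. This gives $\Gamma^B_{ij}=\langle L'_i,R'_j\rangle$, and so
$$x^\top\Gamma^B\delta=\Big\langle\sum_{i\in B}x_iL'_i,\ \sum_{j\in B}\delta_jR'_j\Big\rangle.$$
Applying (10) to each coordinate of the first vector yields
$$\mathbb E\Big\|\sum_{i\in B}x_iL'_i\Big\|^2\le8g\eta\Lambda\,2^{-l}|\nu|.$$
For the second vector, apply Lemma 4(a) to the walk from $u$ and the indicator of visiting $v$. By (3), it gives $\sum_p\sigma_p\ell_p\Gamma_{uj_p}D_p^2\le1$. If $p\in F$ and $j_p\in B$, then $\Gamma_{uj_p}\ge2^{-l}\eta$. Since $\Sigma\preceq I$,
$$\mathbb E\Big\|\sum_{j\in B}\delta_jR'_j\Big\|^2\le2\Lambda\sum_{p\in F:\,j_p\in B}\sigma_p^2\ell_p^2D_p^2\le\frac{2g\Lambda\,2^l}{\eta}.$$
The factors $\eta$ and $2^l$ cancel in the product of these two bounds. Cauchy–Schwarz gives
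$$\mathbb E\,|x^\top\Gamma^B\delta|\le4g\Lambda\sqrt{|\nu|}.\tag{11}$$

*Step 5: sum over the stages.* By (8), a positive $\nu_j$ satisfies $\nu_j\le\Gamma_{uj}\le m2^{1-l}$. Hence
$$|\nu|\le\min\{1,m^22^{1-l}\}\le\min\{1,2^{2\Lambda-1-l}\}.$$
The sum of $\sqrt{|\nu|}$ over all stages is therefore at most $2\Lambda+\sum_{i\ge1}2^{-i/2}\le3\Lambda$. By (6), (9) and (11),
$$\mathbb E|\ddot\Gamma_{uv}|\le2\cdot8g\Lambda^{5/2}\cdot3\Lambda=48g\Lambda^{7/2}.\qquad∎$$

### B.4 Proof of Lemma 3

The function $\Psi$ is continuous, so it has a minimizer $z$. We have $\Psi(z)\le\Psi(z^0)\le2\ln m$ and $\chi\ge-2\ln m$. Since $\cosh x\ge e^{|x|}/2$,
$$\lambda|\Gamma_{uv}(z)-\Gamma_{uv}(z^0)|\le4\ln m+\ln2\le3\Lambda.$$
Step 2 of the algorithm thus changes each entry of $\Gamma$ by at most $3000g\Lambda^{11/2}$. Step 3 moves at most $m^2/2$ coordinates, each by at most $2m^{-2}$. By (3), $|\partial_p\Gamma_{uv}|\le g$, so this adds at most $g$.

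Suppose that more than $N/2$ coordinates satisfy $z_p(1-z_p)>m^{-2}$. The numbers $h_j\in[1,m]$ lie in at most $\Lambda$ dyadic ranges. So some set $F$ with $|F|\ge N/(2\Lambda)$ meets the hypotheses of Lemma 2. Along every realization of its curve, $\Psi$ has a local minimum at $t=0$, and hence $\ddot\Psi\ge0$.

Up to a constant, the second term of $\Psi$ is the logarithm of a sum of exponentials. Its second derivative is therefore at most a convex combination of the numbers $\lambda^2\dot\Gamma_{uv}^2+\lambda|\ddot\Gamma_{uv}|$. The coefficients depend on $z$ but not on the curve. Lemma 2 now gives
$$\mathbb E\ddot\Psi\le-\frac1{16\Lambda}+\lambda^2g^2\Lambda^4+48\lambda g\Lambda^{7/2}=-\frac1{16\Lambda}+\frac{10^{-6}}{\Lambda^5}+\frac{0.048}{\Lambda}<0,$$
which is a contradiction.

At least $N/2$ pairs therefore reach an endpoint, and each removes a fractional entry. There were at most $3N$ fractional entries, and no new ones are created. ∎

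### B.5 Proof of Theorem 3

If $d<512$, send every pair to an arbitrary endpoint in each phase. The bound then holds trivially for large $C$. Otherwise, run Algorithm 1. By Lemma 3 it stops after $O(\Lambda)$ phases, with
$$\varepsilon:=\max_{u,v}|\Gamma'_{uv}-\Gamma_{uv}|=O(g\Lambda^{13/2}).$$
Row sums and nonnegativity are preserved, and zero entries stay zero. The result is thus a BLM on a subgraph of $M$.

Fix an action, and let $\mu,\mu'$ be its mean vectors on all $m$ nodes. The vector $w=(I-\Theta)\mu$ has entries in $[-1,1]$ and is supported on $S\cup\{\mathbf 1\}$. Put $\hat\mu=\Gamma'w$. Since $\mu=\Gamma w$,
$$\|\hat\mu-\mu\|_\infty\le(|S|+1)\varepsilon.$$
On $S\cup\{\mathbf 0,\mathbf 1\}$ we have $\mu'=\mu$, so the same bound holds there for $\hat\mu-\mu'$. At every other node, $\hat\mu-\mu'$ is the $\Theta'$-average of its values at the parents and constants. Induction in topological order extends the bound to all nodes. Hence $\|\mu'-\mu\|_\infty\le2(|S|+1)\varepsilon$. ∎

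## Appendix C: Proofs for Sections 6 and 7

### C.1 Proof of Theorem 4

Leave the probability-one edges unchanged. For each other edge $e$ and each $t\le d$, draw an independent Poisson variable $N_{e,t}$ with mean $-\ln(1-\Theta_e)$. Declare $e$ live in simulation $t$ if $N_{e,t}>0$. This gives $d$ independent simulations of $M$.

Put $N_e=\sum_tN_{e,t}$ and $\Theta'_e=1-(1-1/d)^{N_e}$. This weight is zero or at least $1/d$. Given the totals, and for fixed $t$, the variables $N_{e,t}$ are independent with laws $\mathrm{Bin}(N_e,1/d)$. So each simulation has the conditional law of a simulation of $M'$.

Fix $u$ and $a$, and let $\bar u$ be the average value of $u$ under $a$ in the $d$ simulations. Then $\mu'_u(a)=\mathbb E[\bar u\mid(N_e)_e]$. Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\,e^{s(\mu'_u(a)-\mu_u(a))}\le\mathbb E\,e^{s(\bar u-\mu_u(a))}\le e^{s^2/(8d)}\qquad(s\in\mathbb R).$$
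A deviation larger than $x$ therefore has probability at most $2e^{-2dx^2}$. There are at most $(2n)^k$ actions of size $k$. The probability that any of the claimed bounds fails is at most
$$(n+1)\sum_{k\ge0}(2n)^k\cdot2(4n)^{-k-2}=\frac{n+1}{4n^2}<1.\qquad∎$$

### C.2 Proof of Corollary 5

Choose $d$ in Theorem 3 so that all means change by at most $\varepsilon=\delta\sqrt{\zeta/T}$. This gives the stated gap.

Observing an intervened variable gives the same value in both models. For any other observation, the relative entropy of its law under $M'$ with respect to its law under $M$ is at most $\varepsilon^2/(\zeta(1-\zeta))\le2\varepsilon^2/\zeta$. The chain rule and Pinsker's inequality bound the total variation distance by $\sqrt{T\varepsilon^2/\zeta}=\delta$.

The regret of each action changes by at most $2\varepsilon$, and $2T\varepsilon\le2\delta\sqrt T$. ∎

### C.3 Proof of Corollary 6

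A BLM with weights in $d^{-1}\mathbb Z$ is specified by a list of $d$ nodes for each variable. The class $\mathcal F$ of reward functions of these models, over all graphs, thus has $\ln|\mathcal F|=O(nd\log n)$.

We use the following standard bound (Györfi et al., 2002, Theorem 7.1). For independent identically distributed data with responses in $[0,1]$, least squares over a finite class of $[0,1]$-valued functions has expected squared error at most twice the best squared error in the class, plus $C(1+\ln|\mathcal F|)/T$. By Theorem 3, this is
$$O\Big(\frac{K^2\log^{14}n}{d^2}+\frac{nd\log n}{T}\Big).$$
Taking $d=\lceil(K^2T/n)^{1/3}\rceil$ proves the claim. ∎
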